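# The Stability Threshold of Remote State Estimation over Many Fading Channels: Polynomial-Time Approximation under Three Assumptions and NP-Hardness without Any One of Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote state estimation of several unstable linear systems over $M$ shared frequency channels. Exact stability conditions are known, but they involve matrices whose size is exponential in $M$. We ask when the stability threshold can be computed efficiently from the descriptions of the individual channels. In our model, the frequencies share a multi-level semi-Markov shadowing process, and each also has its own independent two-level fading. Suppose that the current channel state is known, that fade durations are memoryless, and that shadowing preserves the ranking of the frequencies. We show that stabilizability is then equivalent to $M+1$ spectral tests on matrices indexed by the shadowing state alone. The threshold can be computed to relative accuracy $\epsilon$ in time polynomial in the input length and $1/\epsilon$. If any one of the three assumptions is dropped, this task becomes NP-hard. In particular, it is NP-hard for independent two-level semi-Markov channels without shadowing. Without the ranking assumption, it is NP-hard even to tell whether the threshold is close to the best or to the worst packet drop probability.

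**Index Terms:** Stability of linear systems, control over communications, estimation, Markov processes, computational complexity.

## I. Introduction

Industrial monitoring networks carry the data of many sensors over a few dozen wireless frequency channels. When the monitored processes are unstable, a long run of lost packets makes the estimation error grow exponentially. Before any scheduler is optimized or trained, the designer therefore needs to know whether a stabilizing scheduler exists.

This question has been answered for increasingly general channels. For independent Gilbert–Elliott channels, Leong et al. [1] gave a sufficient condition, which uses only the best single frequency. An exact condition for one Markov fading channel was obtained in [2], and one for several sensors and frequencies in [3]. Liu, Quevedo, Vucetic and Li [4] treated multi-level semi-Markov fading, with current or delayed channel state information. These exact conditions compare the most unstable process with a single number determined by the channels, which we call the *stability threshold*.

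The threshold is defined through matrices indexed by the joint state of all frequencies. It is noted in [4] that WiFi can have 48 frequencies and holding periods of 100 slots. With two levels per frequency, the matrices then have $100\cdot 2^{48}$ rows. The example evaluated in [4] has two frequencies.

Independence of the frequencies does not remove this difficulty in an obvious way. The relevant spectral radius factorizes when the weight of a joint state is a product, as in effective bandwidth theory [5]. Here the scheduler picks the best frequency, so the weight is a minimum. Lumping states by symmetry requires identical frequencies, and Kronecker methods [6] still handle vectors of exponential length. The recurrence method of [7] starts from an explicit list of all modes. Known hardness results concern arbitrary matrix families [8], or bandits whose dynamics depend on the actions [9]. Our channels evolve independently of the scheduler.

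We give an efficient test and show that each of its assumptions is needed. The model has common semi-Markov shadowing and independent two-level fading on each frequency. The contributions are as follows.

- We derive a necessary and sufficient stability condition that adds one frequency at a time and never forms the joint chain (Theorem 1). It assumes a known current state, memoryless fades and a fixed ranking of the frequencies. The frequencies may all be different.
- Under the same assumptions, we obtain a fully polynomial approximation scheme for the threshold (Theorem 2). It extends to the model of [4] when two-level frequencies make independent transitions at common instants, with any state-independent holding law (Corollary 1).
- We prove that dropping any one assumption makes the approximation problem NP-hard (Theorems 3–5). For independent two-level frequencies, the passage from Markov to semi-Markov fading thus turns a tractable problem into an intractable one.

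To our knowledge, neither a polynomial-time algorithm nor a hardness result was previously known for this problem.

## II. System Model

### A. Remote Estimation

We use the estimation setup of [4]. There are $N$ independent processes
$$
\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf z_n(t),
$$
with i.i.d. Gaussian noises. Each sensor runs a steady-state Kalman filter. In each slot, a gateway sends at most $M<N$ of the local estimates to a remote estimator, each on its own frequency, and learns which packets arrived.

The system is *stabilizable* if some scheduling policy gives a finite long-term average mean-square error. We write $\rho(\cdot)$ for the spectral radius and assume $\rho_{\max}\triangleq\max_n\rho(\mathbf A_n)>1$.

### B. Semi-Markov Fading Channels

As in [4], a semi-Markov process with bounded holding periods is represented by the Markov chain of pairs (level, holding time). A level with a geometric holding period needs only one state. The channel consists of the following independent, irreducible and aperiodic finite Markov chains.

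- The *shadowing* $h(t)$ is common to all frequencies. It has $K$ states and transition matrix $\mathbf Q$. The case $K=1$ means no shadowing.
- The *fading* $s_m(t)$ of frequency $m$ has transition matrix $\mathbf P_m$. Each of its states is either *clear* or *faded*.

In shadowing state $h$, frequency $m$ drops a packet with probability $g_m(h)$ if it is clear, and with probability $b_m(h)\ge g_m(h)$ if it is faded. A *Gilbert–Elliott* frequency has one clear and one faded state.

The joint state $\tilde h=(h,s_1,\dots,s_M)$ is an irreducible aperiodic chain with transition matrix
$$
\tilde{\mathbf M}=\mathbf Q\otimes\mathbf P_1\otimes\cdots\otimes\mathbf P_M .
$$
Let $d_m(\tilde h)$ be the drop probability of frequency $m$ in state $\tilde h$.

The *input* consists of $\mathbf Q$, the $\mathbf P_m$, the lists of faded states and the tables $g_m,b_m$. All numbers are rational and written in binary.

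### C. Stability Thresholds

Let $\mathbf V$ be the diagonal matrix with entries $V(\tilde h)\triangleq\min_m d_m(\tilde h)$. For a selection rule $\nu$ that maps joint states to frequencies, let
$$
[\mathbf E(\nu)]_{\tilde h,\tilde h'}\triangleq[\tilde{\mathbf M}]_{\tilde h,\tilde h'}\,d_{\nu(\tilde h)}(\tilde h').
$$
The two thresholds are
$$
\lambda\triangleq\rho(\mathbf V\tilde{\mathbf M}),\qquad
\lambda_\infty\triangleq\inf_{L\ge1}\ \min_{\nu_1,\dots,\nu_L}\rho\big(\mathbf E(\nu_1)\cdots\mathbf E(\nu_L)\big)^{1/L}.
$$

**Lemma 1** ([4, Theorems 1 and 2]). *If the gateway knows $\tilde h(t)$ at time $t$, the system is stabilizable if and only if $\rho_{\max}^2\lambda<1$. If it knows only $\tilde h(t-1)$, the system is stabilizable if and only if $\rho_{\max}^2\lambda_\infty<1$.*

We use Lemma 1 only to interpret our results on $\lambda$ and $\lambda_\infty$. Define
$$
b(h)\triangleq\min_m b_m(h),\qquad a_m(h)\triangleq\min\{g_m(h),b(h)\},\qquad a_{M+1}(h)\triangleq b(h).
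$$

**Assumption 1** (Known Current State). The gateway knows $\tilde h(t)$ at time $t$.

**Assumption 2** (Memoryless Fades). Each chain $s_m$ has exactly one faded state $f_m$.

**Assumption 3** (Fixed Ranking). The frequencies are numbered so that $a_1(h)\le\cdots\le a_M(h)$ for every $h$.

Assumption 2 does not restrict the holding laws of the clear periods or of the shadowing. Assumption 3 holds if $g_1(h)\le\cdots\le g_M(h)$ for all $h$. Without shadowing, it holds after sorting.

We use the following standard facts on nonnegative matrices [10]:

- The spectral radius is monotone in the entries. It is the limit of the $\tau$th root of the largest row sum of $\mathbf X^\tau$.
- If $\mathbf X^L\mathbf u\le c^L\mathbf u$ for a positive vector $\mathbf u$, then $\rho(\mathbf X)\le c$.
- A closed path of length $L$ and weight $w$ gives $\rho(\mathbf X)\ge w^{1/L}$.
- $\rho(\mathbf X)<1$ if and only if $\sum_t\mathbf X^t$ is finite, which holds if and only if $\mathbf I-\mathbf X$ has a nonnegative inverse.

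## III. Stability Conditions

Our condition uses the fading of frequency $m$ only through its return probabilities
$$
r_m(t)\triangleq[\mathbf P_m^t]_{f_m,f_m},\qquad \pi_m\triangleq\lim_{t\to\infty}r_m(t)>0 .
$$
Define the nonnegative $K\times K$ diagonal matrices
$$
\mathbf D_0\triangleq\operatorname{diag}(a_1),\qquad \mathbf D_m\triangleq\operatorname{diag}(a_{m+1}-a_m),\quad 1\le m\le M .
$$
For $t\ge1$, let $\mathbf R_0(t)\triangleq\mathbf Q(\mathbf D_0\mathbf Q)^{t-1}$, and for $m=1,\dots,M$ let
$$
\begin{aligned}
\mathbf S_m(t)&\triangleq r_m(t)\,\mathbf R_{m-1}(t),\\
\mathbf R_m(t)&\triangleq\mathbf S_m(t)+\sum_{\tau=1}^{t-1}\mathbf S_m(\tau)\,\mathbf D_m\,\mathbf R_m(t-\tau).
\end{aligned}\tag{1}
$$
For $z>0$, write $\hat{\mathbf S}_m(z)\triangleq\sum_{t\ge1}z^t\mathbf S_m(t)$, and define $\hat{\mathbf R}_m(z)$ in the same way.

**Theorem 1.** *Under Assumptions 2 and 3, $z\lambda<1$ holds if and only if all of the following tests pass:*
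$$
\text{Test }0:\ z\rho(\mathbf D_0\mathbf Q)<1,\qquad
\text{Test }m:\ \rho\big(\hat{\mathbf S}_m(z)\mathbf D_m\big)<1,\quad 1\le m\le M. \tag{2}
$$
*The series in Test $m$ converges whenever the earlier tests pass. If Assumption 1 also holds, the system is stabilizable if and only if the tests pass at $z=\rho_{\max}^2$.*

The tests involve infinite series. The *tests truncated at $T$* are obtained from (1) and (2) by replacing $r_m(t)$ with $\pi_m$ for all $t>T$. Let
$$
\delta_T\triangleq\sum_{m=1}^M\ \sup_{t>T}\frac1t\left|\ln\frac{r_m(t)}{\pi_m}\right| .
$$

**Theorem 2.** *Let Assumptions 2 and 3 hold.*

*(i) Given $r_m(1),\dots,r_m(T)$ and $\pi_m$, the truncated tests take $O(MT^2K^3)$ arithmetic operations. Suppose $\delta_T<\infty$. If they all pass, then $z\lambda<e^{\delta_T}$. Otherwise $z\lambda\ge e^{-\delta_T}$.*

*(ii) For $\epsilon\in(0,1)$, a number between $e^{-\epsilon}\lambda$ and $e^{\epsilon}\lambda$ can be computed in time polynomial in the input length and $1/\epsilon$.*

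*(iii) Suppose all frequencies are Gilbert–Elliott, with second eigenvalues of modulus at most $\gamma<1$. Then the time is polynomial in the input length, $1/(1-\gamma)$ and $\log(1/\epsilon)$.*

**Remark 1.** A frequency with arbitrary multi-level semi-Markov dynamics can be absorbed into $h$. One sets $g_m=b_m$, takes a one-state fading chain, and ranks the frequency last. Every explicitly listed channel model of [4] is therefore a special case. A frequency whose quality is the best of several independent two-level paths can be handled by listing each path as a frequency, since $\lambda$ depends only on the smallest drop probability.

The proof uses a classical fact on regular splittings [11].

**Lemma 2.** *For nonnegative square matrices $\mathbf G$ and $\mathbf N$, we have $\rho(\mathbf G+\mathbf N)<1$ if and only if $\rho(\mathbf G)<1$ and $\rho((\mathbf I-\mathbf G)^{-1}\mathbf N)<1$.*

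*Proof.* Let $\mathbf G^*=\sum_{t\ge0}\mathbf G^t\ge\mathbf I$. Grouping products by their number of factors $\mathbf N$ gives
$$
\sum_{t\ge0}(\mathbf G+\mathbf N)^t=\sum_{j\ge0}(\mathbf G^*\mathbf N)^j\mathbf G^* .
$$
The right side is finite exactly when $\mathbf G^*$ and $\sum_j(\mathbf G^*\mathbf N)^j$ are finite. ∎

*Proof of Theorem 1.* We build $\mathbf V$ one frequency at a time, identify the matrices in (1), and apply Lemma 2 at each step.

*1) Nested form of $\mathbf V$.* Since $g_m\le b_m$, the entry $V(\tilde h)$ is the minimum of $b(h)$ and the values $g_m(h)$ of the clear frequencies. By Assumption 3, it equals $a_m(h)$, where $m$ is the first clear frequency, or $m=M+1$ if there is none. Hence
$$
V(\tilde h)=a_1(h)+\sum_{m=1}^M\big(a_{m+1}(h)-a_m(h)\big)\,\mathbf 1\{s_1=f_1,\dots,s_m=f_m\}. \tag{3}
$$
Let $\mathbf e_{f_m}$ be the unit column vector of state $f_m$, and put
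$$
\mathbf M_m=\mathbf Q\otimes\mathbf P_1\otimes\cdots\otimes\mathbf P_m,\qquad
\mathbf J_m=\mathbf I_K\otimes\mathbf e_{f_1}\otimes\cdots\otimes\mathbf e_{f_m},
$$
$$
\mathbf V_0=\mathbf D_0,\qquad \mathbf V_m=\mathbf V_{m-1}\otimes\mathbf I+\mathbf J_m\mathbf D_m\mathbf J_m^\top .
$$
By (3), $\mathbf V_M=\mathbf V$. Moreover,
$$
\mathbf V_m\mathbf M_m=\mathbf G_m+\mathbf N_m, \tag{4}
$$
where $\mathbf G_m=(\mathbf V_{m-1}\mathbf M_{m-1})\otimes\mathbf P_m$ and $\mathbf N_m=\mathbf J_m\mathbf D_m\mathbf J_m^\top\mathbf M_m$. Thus adding a frequency is a Kronecker product followed by a perturbation of rank at most $K$.

*2) Meaning of the recursion.* We claim that
$$
\mathbf R_m(t)=\mathbf J_m^\top\mathbf M_m(\mathbf V_m\mathbf M_m)^{t-1}\mathbf J_m,\qquad
\mathbf S_m(t)=\mathbf J_m^\top\mathbf M_m\mathbf G_m^{t-1}\mathbf J_m. \tag{5}
$$
The first identity holds for $m=0$. Suppose it holds for $m-1$. The second identity then holds for $m$, because
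$$
\mathbf M_m\mathbf G_m^{t-1}=\big[\mathbf M_{m-1}(\mathbf V_{m-1}\mathbf M_{m-1})^{t-1}\big]\otimes\mathbf P_m^t .
$$
Next, splitting at the first factor $\mathbf N_m$ gives
$$
(\mathbf G_m+\mathbf N_m)^{t-1}=\mathbf G_m^{t-1}+\sum_{\tau=1}^{t-1}\mathbf G_m^{\tau-1}\mathbf N_m(\mathbf G_m+\mathbf N_m)^{t-\tau-1}.
$$
Multiply by $\mathbf J_m^\top\mathbf M_m$ on the left and by $\mathbf J_m$ on the right. This shows that the claimed expression for $\mathbf R_m(t)$ satisfies (1), which proves (5).

*3) The tests.* Let $\lambda^{(m)}=\rho(\mathbf V_m\mathbf M_m)$, so that $\lambda^{(M)}=\lambda$. Test 0 states that $z\lambda^{(0)}<1$. Since $\mathbf P_m$ is stochastic, $\rho(\mathbf G_m)=\lambda^{(m-1)}$.

If $z\lambda^{(m-1)}<1$, then (5) gives
$$
\hat{\mathbf S}_m(z)=z\mathbf J_m^\top\mathbf M_m(\mathbf I-z\mathbf G_m)^{-1}\mathbf J_m .
$$
Using $\rho(\mathbf{XY})=\rho(\mathbf{YX})$, we obtain
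$$
\rho\big((\mathbf I-z\mathbf G_m)^{-1}z\mathbf N_m\big)=\rho\big(\hat{\mathbf S}_m(z)\mathbf D_m\big).
$$
By (4) and Lemma 2, $z\lambda^{(m)}<1$ if and only if $z\lambda^{(m-1)}<1$ and Test $m$ passes. Induction on $m$ and Lemma 1 complete the proof. ∎

*Proof of Theorem 2.* Primes denote the truncated quantities.

*1) Evaluation.* For $t\le T$ we have $\mathbf R'_m(t)=\mathbf R_m(t)$, and (1) yields these matrices in $O(MT^2K^3)$ operations. Put
$$
\mathbf B_m=\sum_{t=1}^Tz^t\big(r_m(t)-\pi_m\big)\mathbf R_{m-1}(t).
$$
As long as the tests pass, summing (1) gives
$$
\hat{\mathbf R}'_0=z\mathbf Q(\mathbf I-z\mathbf D_0\mathbf Q)^{-1},\qquad
\hat{\mathbf S}'_m=\pi_m\hat{\mathbf R}'_{m-1}+\mathbf B_m,
$$
$$
\hat{\mathbf R}'_m=\sum_{j\ge0}(\hat{\mathbf S}'_m\mathbf D_m)^j\hat{\mathbf S}'_m=(\mathbf I-\hat{\mathbf S}'_m\mathbf D_m)^{-1}\hat{\mathbf S}'_m .
$$
Each test is decided exactly, by checking that the corresponding inverse exists and is nonnegative.

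*2) Truncation error.* Let $\delta_{T,m}$ be the $m$th term of $\delta_T$. Then $r'_m(t)\le e^{\delta_{T,m}t}r_m(t)$ for all $t$. All terms in (1) are nonnegative, and the time arguments in each product add up to $t$. Induction on $m$ and $t$ therefore gives
$$
\mathbf S'_m(t)\le e^{(\delta_{T,1}+\cdots+\delta_{T,m})t}\,\mathbf S_m(t),
$$
together with the same bound for $\mathbf R'_m(t)$ in terms of $\mathbf R_m(t)$. Thus $\hat{\mathbf S}'_m(z)\le\hat{\mathbf S}_m(e^{\delta_T}z)$. By symmetry, $\hat{\mathbf S}_m(e^{-\delta_T}z)\le\hat{\mathbf S}'_m(z)$.

If the truncated tests pass at $z$, the exact tests pass at $e^{-\delta_T}z$. If the exact tests pass at $e^{\delta_T}z$, the truncated tests pass at $z$. With Theorem 1, this proves (i).

*3) Choice of $T$.* Let $\mu$ be the smallest positive probability in the input, and let $n_m$ be the size of $\mathbf P_m$. By Wielandt's bound [10], all entries of $\mathbf P_m^{n_m^2}$ are positive, and so they are at least $\mu^{n_m^2}$. Hence $r_m(t)$ and $\pi_m$ lie in $[\mu^{n_m^2},1]$ for $t\ge n_m^2$. For $T\ge\max_m n_m^2$, it follows that
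$$
\delta_T\le \frac{\ln(1/\mu)}{T}\sum_m n_m^2 .
$$
For a Gilbert–Elliott frequency, $r_m(t)=\pi_m+(1-\pi_m)\gamma_m^t$, where $\gamma_m$ is the second eigenvalue. With $\pi_{\min}=\min_m\pi_m$, this gives
$$
\delta_T\le\frac{2M\gamma^{T+1}}{(T+1)\pi_{\min}}\qquad\text{if }\gamma^{T+1}\le\pi_{\min}/2. \tag{6}
$$
In both cases, $\delta_T\le\epsilon/2$ for a value of $T$ within the bounds claimed in (ii) and (iii).

*4) Bisection.* If $\lambda>0$, then $\mathbf V\tilde{\mathbf M}$ has a closed path of positive weight, so $\lambda\ge\mu^{M+2}$. By (i), the truncated tests pass at $z=1/2$. If they also pass at $z=2\mu^{-M-2}$, then $\lambda=0$.

Otherwise, bisection finds a passing point $z_-$ and a failing point $z_+\le(1+\epsilon/2)z_-$. The number of steps is polynomial in the input length and $\log(1/\epsilon)$. By (i), the number $1/z_-$ is the required approximation.

*5) Bit length.* Let $\Delta$ be the product of all input denominators. By (5), the entries of $\mathbf R_m(t)$ lie in $[0,1]$ and have the common denominator $\Delta^{(M+2)t}$. So $\mathbf B_m$ has polynomial bit length, as do $\pi_m$ and $\hat{\mathbf R}'_0$.

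To control the nested inverses, set $\mathbf X_0=\hat{\mathbf R}'_0$, $\mathbf Y_0=\mathbf I$, and
$$
\mathbf X_m=\pi_m\mathbf X_{m-1}+\mathbf Y_{m-1}\mathbf B_m,\qquad
\mathbf Y_m=\mathbf Y_{m-1}-\mathbf X_m\mathbf D_m .
$$
By induction, $\hat{\mathbf S}'_m=\mathbf Y_{m-1}^{-1}\mathbf X_m$ and $\hat{\mathbf R}'_m=\mathbf Y_m^{-1}\mathbf X_m$ as long as the tests pass. This recursion is linear and has coefficients of polynomial length. All numbers therefore have polynomial length. ∎

**Extension Scenario:** In [4], all frequencies change level at the same instants. Consider that model with $M$ two-level frequencies and drop probabilities $g_m\le b_m$. Let the level transition matrix be $\mathbf M=\mathbf P_1\otimes\cdots\otimes\mathbf P_M$, with irreducible aperiodic $2\times2$ factors. Let the holding law $\psi$ be the same in every state, and write $\Psi(y)\triangleq\sum_{j\ge1}\psi(j)y^j$.

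**Corollary 1.** *In this model, $z\lambda<1$ if and only if the tests (2) pass at the point $\Psi(z)$, with $K=1$ and with the drop probabilities $\Psi(zg_m)/\Psi(z)$ and $\Psi(zb_m)/\Psi(z)$. The conclusions of Theorem 2(ii) and (iii) remain valid.*

*Proof.* Split $z\mathbf V\tilde{\mathbf M}$ into the nilpotent part that advances the holding time and the part that resets it. Let $V_i$ be the smallest drop probability at joint level $i$. Apply Lemma 2 and restrict to the states with holding time one. This shows that $z\lambda<1$ if and only if
$$
F(z)\triangleq\rho\big(\operatorname{diag}(\Psi(zV_i))\,\mathbf M\big)<1 .
$$
The function $\Psi$ is increasing, so it commutes with the minimum over frequencies. The first claim now follows from Theorem 1.

For $c\ge1$ we have $\Psi(cy)\ge c\Psi(y)$, and hence $F(cz)\ge cF(z)$. Thus $F(z)<e^{\delta_T}$ implies $z\lambda<e^{\delta_T}$, and $F(z)\ge e^{-\delta_T}$ implies $z\lambda\ge e^{-\delta_T}$. The positive entries of $\mathbf V\tilde{\mathbf M}$ again have polynomial bit length, so the same bisection applies. ∎

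## IV. Hardness of Stability Testing

We now drop each assumption in turn and keep the other two. Each reduction produces a gap between two possible ranges of the threshold. Taking scalar processes with $\rho_{\max}^{-2}$ inside the gap shows that deciding stabilizability is also NP-hard.

### A. Semi-Markov Fades

**Theorem 3.** *Fix rational numbers $0<g<b\le1$. Consider independent two-level semi-Markov frequencies with bounded holding periods, no shadowing, and $g_m=g$, $b_m=b$ for all $m$. It is NP-hard to compute $\lambda$ within a factor $e^\epsilon$, with $1/\epsilon$ given in unary. If $g$ is part of the input, it is NP-hard to approximate $\lambda$ within any constant factor.*

**Remark 2.** A long outage is more likely when the clear periods of different frequencies coincide. The proof shows that finding the best pattern of coincidences is hard. A similar effect makes periodic joint replenishment hard [12], but our reduction is different.

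*Proof.* We reduce from CLIQUE [13]. Take a simple graph with $n$ vertices and at least one edge, and an integer $2\le k\le n$. Put $\alpha=\ln(b/g)$.

*1) Step sets.* We use a standard Sidon-type encoding. Choose $2kn$ positive integers $y_{i,v}$ and $y'_{j,w}$, where $1\le i,j\le k$ and $v,w$ are vertices. We require that they satisfy no nontrivial integer linear relation whose coefficients have absolute sum at most 8. In a greedy choice, each new number must avoid at most $8(4kn+1)^7$ values. So all of them can be found in $[1,Y]$, where $Y=8(4kn+1)^7+1$.

Call $(v,w)$ *admissible for $(i,j)$* if $i=j$ and $v=w$, or if $i\ne j$ and $vw$ is an edge. With $L=8kY$, define
$$
\mathcal S_{ij}=\{L\pm(y'_{j,w}-y_{i,v}):(v,w)\text{ admissible for }(i,j)\}.
$$
These $k^2$ sets are nonempty and pairwise disjoint. Their elements satisfy $|s-L|<Y$.

*Claim.* Suppose the graph has no $k$-clique. If $X,X'$ are finite sets of integers and $X'-X$ meets every $\mathcal S_{ij}$, then $|X|+|X'|\ge2k+1$.

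Disjointness gives $|X||X'|\ge k^2$. Suppose that $|X|+|X'|\le2k$. Then $|X|=|X'|=k$, and the $k^2$ differences $x'-x$ lie one in each $\mathcal S_{ij}$. Let $(v_{ij},w_{ij})$ be the admissible pair that occurs for $\mathcal S_{ij}$. With unit vectors in $\mathbb R^{2kn}$, put
$$
\mathbf c_{ij}=\mathbf e'_{j,w_{ij}}-\mathbf e_{i,v_{ij}} .
$$
Let $\mathbf c(x,x')=\pm\mathbf c_{ij}$ be the coefficient vector of $x'-x-L$.

Fix $x_0\in X$ and $x_0'\in X'$. The identity $x'-x=(x'-x_0)+(x'_0-x)-(x'_0-x_0)$ gives a relation with absolute coefficient sum at most 8. This relation must be trivial, so
$$
\mathbf c(x,x')=\mathbf c(x_0,x')+\mathbf c(x,x'_0)-\mathbf c(x_0,x'_0).
$$
Hence the span of the $\mathbf c_{ij}$ has dimension at most $2k-1$.

The linear map $\mathbf e_{i,v}\mapsto\mathbf e_i$, $\mathbf e'_{j,w}\mapsto\mathbf e'_j$ sends this span onto the span of all $\mathbf e'_j-\mathbf e_i$, which has dimension $2k-1$. The map is therefore injective on the span. For $i\ne i'$ and $j\ne j'$, it annihilates $\mathbf c_{ij}-\mathbf c_{ij'}+\mathbf c_{i'j'}-\mathbf c_{i'j}$, so this vector is zero.

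Comparing coordinates shows that $v_{ij}=v_i$ does not depend on $j$, and that $w_{ij}=w_j$ does not depend on $i$. Admissibility gives $v_i=w_i$ and makes $v_1,\dots,v_k$ a clique. This contradiction proves the claim.

*2) Channel construction.* Choose an integer $H$ of polynomial size with
$$
H\ge50k^3,\qquad \alpha H\ge20k^2\ln(4n^2).
$$
There is one frequency for each pair $(i,j)$. Its clear periods last exactly $H$ slots. Its fade length is uniform on
$$
\{(s-1)H,\ (s-1)H+1:s\in\mathcal S_{ij}\},
$$
a set with at most $4n^2$ elements. Successive clear periods thus start $sH$ or $sH+1$ slots apart, and the chain is aperiodic. We have $V=g$ when some frequency is clear, and $V=b$ otherwise.

*3) A clique gives a large threshold.* Let $v_1,\dots,v_k$ be a clique. Let frequency $(i,j)$ start its clear periods at $Hy_{i,v_i}$ and $H(L+y'_{j,v_j})$ modulo $2LH$. This is a closed path of length $2LH$ and probability at least $(4n^2)^{-2k^2}$. At most $2kH$ of its slots have a clear frequency. Hence
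$$
\lambda\ge b\exp\Big(-\frac{\alpha k}{L}-\frac{k^2\ln(4n^2)}{LH}\Big)\ge b\,e^{-\alpha(k+0.05)/L}. \tag{7}
$$

*4) No clique gives a small threshold.* Fix any possible channel path, extended to all integer times. Let $\mathcal U$ be the set of slots in which some frequency is clear.

For an integer $t$, each clear period contains exactly one slot of $t+H\mathbb Z$. For frequency $(i,j)$, two successive such slots are $sH$ apart with $s\in\mathcal S_{ij}$. The only exception arises when the earlier slot begins its clear period, and then the distance may be $(s+1)H$. So the first such slot at or after $t$ is $t+x_{ij}H$, with $0\le x_{ij}<L+Y$.

Call $t$ *regular* if none of these $k^2$ slots begins its clear period. The beginnings for one frequency are at least $(L-Y)H$ apart, and each makes at most $L+Y$ values of $t$ irregular. Thus at most $2k^2\tau/H+O(1)$ values in $[0,\tau)$ are irregular. Here and below, $O(1)$ is uniform in the path and in $\tau$.

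For regular $t$, the next such slot of frequency $(i,j)$ is $t+x'_{ij}H$, with $x'_{ij}-x_{ij}\in\mathcal S_{ij}$. Applying the claim to $X=\{x_{ij}\}$ and $X'=\{x'_{ij}\}$ gives
$$
\sum_{0\le x<L+Y}\mathbf 1_{\mathcal U}(t+xH)+\sum_{L-Y<x<2L+2Y}\mathbf 1_{\mathcal U}(t+xH)\ge2k+1 .
$$
The left side has at most $2L+4Y$ terms. Summing over $t\in[0,\tau)$ yields
$$
|\mathcal U\cap[0,\tau)|\ge\frac{2k+1}{2L+4Y}\Big(1-\frac{2k^2}{H}\Big)\tau-O(1)\ge\frac{k+0.15}{L}\,\tau-O(1).
$$
The last step uses $(2k+1)/(2L+4Y)\ge(k+0.2)/L$ and $H\ge50k^3$.

The row sums of $(\mathbf V\tilde{\mathbf M})^\tau$ are expectations of $b^\tau e^{-\alpha|\mathcal U\cap[0,\tau)|}$. Therefore
$$
\lambda\le b\,e^{-\alpha(k+0.15)/L}. \tag{8}
$$
The bounds (7) and (8) differ by the factor $e^{\alpha/(10L)}$, and $L$ is polynomial in $n$. This proves the first statement. Taking $g=2^{-L^2}b$ makes the factor $2^{L/10}$ and proves the second. ∎

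### B. Changing Ranking

If all drop probabilities lie in $[g,b]$, then trivially $g\le\lambda\le b$. Without Assumption 3, the two ends of this interval cannot be told apart efficiently unless P = NP.

**Theorem 4.** *Fix rational numbers $0<g<b\le1$ and $0<\epsilon<(b-g)/2$. Consider Gilbert–Elliott frequencies under semi-Markov shadowing, with all drop probabilities in $\{g,b\}$. It is NP-hard to distinguish $\lambda\ge b-\epsilon$ from $\lambda\le g+\epsilon$. This holds with shadowing holding periods bounded by a constant depending only on $g$, $b$ and $\epsilon$.*

**Remark 3.** Under Assumptions 1 and 2 alone, stabilizability is thus NP-hard to decide for every fixed $\rho_{\max}$ with $g<\rho_{\max}^{-2}<b$. Unless P = NP, every polynomial-time sufficient condition fails to certify some such systems whose threshold is within $\epsilon$ of the best possible value $g$.

This proof and the next use the following lemma. It says that when switching is rare, one visit to the faded state during a block can be charged as a fade lasting the whole block.

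**Lemma 3.** *Let $\mathbf W$ be a positive $2\times2$ matrix on the states $\{\mathrm f,\mathrm c\}$. Suppose $W_{\mathrm{ff}}=p\le1$, $W_{\mathrm{cc}}\le1$ and $W_{\mathrm{fc}}W_{\mathrm{cf}}\le(p^L/(2L))^2$. For a path $s_0,\dots,s_L$, let $\chi=1$ if it visits $\mathrm f$, and $\chi=0$ otherwise. There is a positive vector $u$ such that, for each $s_0$,*
$$
\sum_{s_1,\dots,s_L}p^{-L\chi}\,u(s_L)\prod_{t=1}^LW_{s_{t-1}s_t}\le2u(s_0).
$$

*Proof.* Take $u(\mathrm f)=\sqrt{W_{\mathrm{fc}}}$ and $u(\mathrm c)=\sqrt{W_{\mathrm{cf}}}$, and replace $W_{ss'}$ by $W_{ss'}u(s')/u(s)$. Both off-diagonal weights become $\kappa=\sqrt{W_{\mathrm{fc}}W_{\mathrm{cf}}}\le p^L/(2L)$. The constant path contributes at most 1. The other paths contribute at most $p^{-L}((1+\kappa)^L-1)\le2L\kappa p^{-L}\le1$. ∎

*Proof of Theorem 4.* A label cover instance is a bipartite multigraph with $n$ edges and no isolated vertices, a label set $\Sigma$, and a nonempty set of allowed label pairs for each edge. We use the following result [14]–[16]. For every $\zeta>0$, there are constants $|\Sigma|$ and $D$ such that, on instances of maximum degree at most $D$, it is NP-hard to distinguish these two cases:

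- Some labeling of the vertices satisfies all edges.
- Every labeling satisfies at most $\zeta n$ edges.

*1) Channel construction.* Let $\alpha=\ln(b/g)$. Choose a rational $\eta\in(0,1/2)$ with
$$
b(1-\eta)e^{-\eta}\ge b-\epsilon,\qquad ge^{2\eta}\le g+\epsilon .
$$
Next choose $\ell\ge4\alpha/\eta$, then $\zeta\le\eta/(2\alpha\ell^2)$, and then an integer $H\ge2|\Sigma|/\eta$. All of these are constants. Put $L=nH$.

There is one frequency $(v,\sigma)$ for each vertex $v$ and label $\sigma$, so $M\le2n|\Sigma|$. It stays faded with probability $p_v$ and enters a fade with probability $q$, where
$$
p_v=1-\frac{\eta\deg v}{2n},\qquad q=\frac{3^{-DH}}{4DH^2n}.
$$
We have $1-p_v\le D/n$ and $p_v^{2L}\ge e^{-4(1-p_v)L}\ge3^{-DH}$. So each transition matrix satisfies the hypothesis of Lemma 3.

The shadowing visits the edges in cyclic order. At the edge $vv'$, it draws an allowed pair $(\sigma,\sigma')$ uniformly and holds it for $H$ or $H+1$ slots with equal probability. During this period, the frequencies $(v,\sigma)$ and $(v',\sigma')$ have drop probability $g$ when clear. All other drop probabilities equal $b$. Thus $V=b$ if both of these frequencies are faded, and $V=g$ otherwise.

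*2) Satisfiable instances.* Let $\sigma(\cdot)$ satisfy all edges. Consider the event that, for $\tau$ slots, all frequencies $(v,\sigma(v))$ stay faded and the shadowing draws only pairs that agree with $\sigma$. Note that $\sum_v(1-p_v)=\eta$. From a suitable initial state, the event therefore has probability at least $(1-\eta)^\tau|\Sigma|^{-2(\tau/H+1)}$. On this event $V=b$ throughout, so $\lambda\ge b(1-\eta)e^{-\eta}$.

*3) Instances far from satisfiable.* Fix a path on the times $0,\dots,L$. Let $\mathcal B_v$ be the set of labels $\sigma$ for which $(v,\sigma)$ is faded at some time. Call the edge $vv'$ *covered* if $\mathcal B_v\times\mathcal B_{v'}$ contains an allowed pair. Put $\omega=\sum_v|\mathcal B_v|\deg v$.

We count the covered edges by the usual random labeling argument [16]. At most $\omega/\ell$ edges have $|\mathcal B_v|+|\mathcal B_{v'}|>\ell$. Choosing a uniform label from each nonempty $\mathcal B_v$ satisfies every other covered edge with probability at least $\ell^{-2}$. Hence at most $\zeta\ell^2n+\omega/\ell$ edges are covered.

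In $L$ consecutive slots, the shadowing spends at most $H+1\le2H$ slots on any one edge. Also, $V=b$ is possible only on covered edges. Therefore
$$
\prod_{t=0}^{L-1}V(\tilde h(t))\le g^Le^{2\alpha H(\zeta\ell^2n+\omega/\ell)}\le(ge^\eta)^Le^{\eta H\omega/2}\le(ge^\eta)^L\prod_vp_v^{-L|\mathcal B_v|}.
$$
Let $\mathbf u(\tilde h)=\prod_mu_m(s_m)$, with the vectors $u_m$ of Lemma 3. By independence of the frequencies,
$$
(\mathbf V\tilde{\mathbf M})^L\mathbf u\le(ge^\eta)^L\,2^M\,\mathbf u .
$$
Since $M\le\eta L$, we conclude that $\lambda\le ge^{2\eta}$. ∎

### C. Delayed Channel State Information

**Theorem 5.** *It is NP-hard to approximate $\lambda_\infty$ within any constant factor, even for Gilbert–Elliott frequencies under semi-Markov shadowing with $g_m\equiv0$ and with $b_m(h)$ nondecreasing in $m$ for every $h$.*

These channels satisfy Assumptions 2 and 3, so Theorem 2 applies to their threshold $\lambda$. The hardness comes from the single slot of delay.

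*Proof.* We reduce from VERTEX COVER [13]. Take a graph with vertices $1,\dots,n$, with $n'$ edges and no isolated vertices, and an integer $k$. Put
$$
L=3n',\qquad p=2^{-n},\qquad\theta=\big(p^L/(2L)\big)^2,\qquad\phi=\theta^{n+1}.
$$
These numbers have polynomial bit length, and $n\le L$.

*1) Channel construction.* The shadowing visits the edges in cyclic order. At each edge, it draws an endpoint $v$ uniformly and holds it for 2 or 3 slots with equal probability.

The frequencies are numbered $0,\dots,n$, and all have $g_m\equiv0$. Frequency 0 is faded independently in each slot with probability $\theta$. Frequency $m\ge1$ enters a fade with probability $\theta^{m+1}$ and stays faded with probability $p$. While the shadowing holds the endpoint $v$, we set
$$
b_0=\theta^n,\qquad b_m=\theta^{n+1-v}\ \ (1\le m\le v),\qquad b_m=1\ \ (m>v).
$$
This sequence is nondecreasing in $m$.

*2) A small cover gives a large threshold.* Let $\mathcal C$ be a vertex cover of size at most $k$. Let $\mathcal X$ be the set of joint states in which the held endpoint is in $\mathcal C$ and all frequencies in $\mathcal C$ are faded. From any state of $\mathcal X$, the next state is in $\mathcal X$ with probability at least $p^k/2$.

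Condition on this event and on the next endpoint $v\in\mathcal C$. Then any selected frequency $m$ fails with probability at least $\phi$:

- If $m=0$, the probability is $\theta\cdot\theta^n=\phi$.
- If $m\in\mathcal C$, it is $b_m\ge\theta^n$.
- Otherwise $m\ne v$, and the probability is at least $\theta^{m+1}b_m$. This is at least $\phi$ both for $m<v$ and for $m>v$.

So for every $\nu$, the submatrix of $\mathbf E(\nu)$ on $\mathcal X$ has row sums at least $\phi p^k/2$. It follows that $\lambda_\infty\ge\phi p^k/2$.

*3) No small cover gives a small threshold.* Suppose every vertex cover has more than $k$ vertices. Define a rule $\nu$ as follows. If the known state has endpoint $v$, holding time 1 and frequency $v$ clear, select frequency $v$. Otherwise select frequency 0.

In the first case, the endpoint is still $v$ in the transmission slot. A failure then requires frequency $v$ to enter a fade, and has weight $\theta^{v+1}\theta^{n+1-v}=\theta\phi$. In the second case, summing over the state of frequency 0 gives the factor $\phi$.

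For $m\ge1$, let $\mathbf W_m$ be $\mathbf P_m$ with its clear-to-faded entry raised to $\theta$. It satisfies the hypothesis of Lemma 3. The rule $\nu$ ignores the state of frequency 0, so we can sum that state out. The resulting entries of $\mathbf E(\nu)$ are at most those of $\phi\,\mathbf Q\otimes\mathbf W_1\otimes\cdots\otimes\mathbf W_n$. They vanish when the holding time is 1 and the frequency of the held endpoint is clear both before and after the transition.

Every edge begins a holding period at one of the times $0,\dots,L-1$. On a path of positive weight, the frequencies $m\ge1$ that are faded at some time in $0,\dots,L$ therefore form a vertex cover. With $\chi_m$ as in Lemma 3, this gives
$$
1\le p^{L(k+1)}\prod_{m=1}^np^{-L\chi_m}.
$$
For $\mathbf u(\tilde h)=\prod_{m\ge1}u_m(s_m)$, Lemma 3 now yields
$$
\mathbf E(\nu)^L\mathbf u\le\phi^Lp^{L(k+1)}2^n\,\mathbf u .
$$
Hence $\lambda_\infty\le\rho(\mathbf E(\nu))\le2\phi p^{k+1}$. The bounds in the two cases differ by the factor $2^{n-2}$. ∎

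## V. Numerical Examples

For Gilbert–Elliott frequencies without shadowing, (1) becomes the scalar recursion
$$
\hat S_m(z)=\pi_m\hat R_{m-1}(z)+(1-\pi_m)\hat R_{m-1}(\gamma_mz),\qquad
\hat R_m(z)=\frac{\hat S_m(z)}{1-D_m\hat S_m(z)}.
$$
Take $M=2$, $\pi_m=\gamma_m=1/2$, $g_1=0$, $g_2=1/4$ and $b_1=b_2=1$. Then $\hat R_0(z)=z$ and $\hat R_1(z)=12z/(16-3z)$. Test 1 reads $z<16/3$, and Test 2 reads
$$
\frac38\left(\frac{12z}{16-3z}+\frac{12z}{32-3z}\right)<1 .
$$
With a known current state, the system is stabilizable exactly when $\rho_{\max}^2<5-\sqrt{97}/3\approx1.717$. This agrees with the value $\lambda\approx0.5824$ obtained from the $4\times4$ joint matrix.

Now take the WiFi dimensions mentioned in [4], in the setting of Corollary 1. There are 48 different two-level frequencies and holding periods of up to 100 slots, so the joint matrix has about $2.8\times10^{16}$ rows. Suppose $|\gamma_m|\le0.9$ and $\pi_m\ge0.1$. With $T=100$, (6) gives $\delta_T<2.3\times10^{-4}$. The convolutions in (1) then have about $2.4\times10^5$ scalar terms in total. One run of the truncated tests decides stabilizability whenever $\rho_{\max}^2\lambda$ differs from 1 by more than $0.03\%$.

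## VI. Conclusions

We have studied the stability threshold for many two-level frequencies under common semi-Markov shadowing. With a known current state, memoryless fades and a fixed ranking, the exponentially large stability condition reduces to $M+1$ small tests, and the threshold has a fully polynomial approximation scheme. Unless P = NP, no such scheme exists once any of the three assumptions is removed.

These results have limits. Theorem 2 does not decide stabilizability in polynomial time arbitrarily close to the boundary. For fixed drop probabilities, the gap in Theorem 3 is inverse polynomial, so approximation to a fixed accuracy remains open. Theorem 5 uses shadowing and exponentially small probabilities, and leaves open the delayed case without shadowing. The complexity for Markov frequencies with a fixed number of three or more levels each is also open.
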